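# A Short Proof of the Propagation Theorem for Belief Functions in Qualitative Markov Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Shafer, Shenoy, and Mellouli showed that belief functions on a finite frame, each carried by one of the partitions in a qualitative Markov tree, can be combined and coarsened to any node by passing messages between neighbors, provided their orthogonal sum exists. This article gives a short, self-contained proof of their theorem.*

*The proof has one lemma: if a block is chosen from each partition in such a tree, and the blocks at adjacent nodes meet, then all the chosen blocks have a point in common. It follows that the two sides of the propagation formula come from the same random set. No rules for manipulating conditional independence are needed, and no separate theorems about combination or projection.*

KEYWORDS: ***belief functions, Dempster's rule, partitions, qualitative Markov trees, random sets, local computation***

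## INTRODUCTION

Evidence often comes in independent items, each concerned with one of several related questions. Dempster's rule (Shafer [1]) pools these items on a frame fine enough to express all the questions, and that frame may be very large. Shafer, Shenoy, and Mellouli [2, Theorem 6] proved that when the frame is finite and the questions are partitions forming a qualitative Markov tree, the pooled beliefs about each question can be computed from messages sent along the edges.

Their proof proceeds through a calculus of conditional independence. One rule says when coarsening commutes with combination, another says when a projection may be made in two stages, and further results supply the independence relations these rules require. Later treatments extend this approach. Shenoy and Shafer [3] abstract axioms from it for the multivariate case. Kohlas and Monney [4] work with families of compatible frames, and Kohlas [5, 6] develops an axiomatic theory that covers partitions.

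In this article we dispense with the calculus. We show instead that in a qualitative Markov tree, any conflict among answers to the questions is already a conflict between two neighbors. The reason is that a smallest subtree in conflict cannot have an interior node. The propagation theorem then follows from a single choice of answers.

The fact about conflict is known in another language. Regard the nodes as attributes, and each point of the frame as a row listing its blocks. Our lemma then says that certain multivalued dependencies imply a join dependency, and this is a special case of the theory of acyclic databases (Fagin, Mendelzon, and Ullman [7]; Beeri et al. [8]). Closely related ideas appear in work on trees of constraints (Freuder [9]; Dechter [10]). The connection between qualitative independence and database dependencies was pointed out in [2], and so was the method of proving identities for belief functions by way of random sets. Our contribution is the direct passage from the lemma to the propagation theorem. We use no result from the database or constraint literature.

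The next section fixes notation for partitions, and the one after it proves the lemma. We then review belief functions. In the final section we prove the theorem and compare the proof with earlier ones.

## PARTITIONS

Throughout, $\Theta$ is a finite nonempty set, the *frame*. We call the elements of a partition $\mathfrak P$ of $\Theta$ its *blocks*, and we write $\mathfrak P^*$ for the set of all unions of blocks. Two sets *meet* if their intersection is nonempty.

The *projection* $A^{\mathfrak P}$ of a subset $A$ is the union of the blocks that meet $A$. It is the smallest element of $\mathfrak P^*$ containing $A$, and it is empty exactly when $A$ is.

The *coarsest common refinement* of several partitions, denoted by $\wedge$, puts two points in the same block when every one of the partitions does.

Partitions $\mathfrak Q_1,\ldots,\mathfrak Q_r$ are *qualitatively independent given* $\mathfrak P$ if $P\cap Q_1\cap\cdots\cap Q_r\neq\varnothing$ whenever $P\in\mathfrak P$ and each $Q_j$ is a block of $\mathfrak Q_j$ that meets $P$.

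## QUALITATIVE MARKOV TREES

Let $T$ be a finite tree with a partition $\mathfrak P_i$ of $\Theta$ at each node $i$. We identify $T$ and its subtrees with their sets of nodes. Let $V_n$ be the set of neighbors of a node $n$. For $k\in V_n$, let $T_{k,n}$ be the *branch* containing $k$ that is left when $n$ is removed.

Following [2], we call $T$ a *qualitative Markov tree* if, for every node $n$, the partitions $\wedge\{\mathfrak P_i\mid i\in T_{k,n}\}$, $k\in V_n$, are qualitatively independent given $\mathfrak P_n$.

Say that two points *agree at* $i$ if they lie in the same block of $\mathfrak P_i$. When we name each block of a branch's refinement by one of its points, the definition reads as follows.

> **(M)** If $n$ is a node and the points $x_k$, $k\in V_n$, lie in a block $P$ of $\mathfrak P_n$, then there is a point of $P$ that, for every $k$, agrees with $x_k$ at all the nodes of $T_{k,n}$.

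We use this condition once, in the following lemma.

LEMMA *Suppose $U$ is a subtree of a qualitative Markov tree $T$, and a block $P_i\in\mathfrak P_i$ is chosen for each $i\in U$. If the blocks at adjacent nodes meet, then $\bigcap\{P_i\mid i\in U\}\neq\varnothing$.*

Proof Suppose not, and let $W$ be a smallest subtree of $U$ whose chosen blocks have no common point. It is neither a single node nor an edge, so some node $n$ of $W$ has at least two neighbors in $W$. For each $k\in V_n$, the subtree $\{n\}\cup(W\cap T_{k,n})$ is therefore smaller than $W$, and its blocks have a common point $x_k$. All the $x_k$ lie in $P_n$. The point supplied by (M) then lies in $P_i$ for every $i\in W$, a contradiction. ■

## BELIEF FUNCTIONS

A *belief function* on $\Theta$ is a function of the form $\mathrm{Bel}(A)=\Pr[S\subseteq A]$, where $S$ is a random nonempty subset of $\Theta$. It determines the distribution of $S$ [1, Ch. 2]. We say that Bel is *carried* by $\mathfrak P$ if $S$ takes its values in $\mathfrak P^*$. The *coarsening* $\mathrm{Bel}_{\mathfrak P}$ is the belief function of $S^{\mathfrak P}$.

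To form the *orthogonal sum* $\oplus$ of several belief functions by Dempster's rule, we take independent random sets for them, intersect these sets, and condition on the intersection being nonempty. The sum is undefined if that event has probability zero. An intersection of no sets is understood to be $\Theta$.

As is often done, we will postpone the conditioning. For a random subset $X$ that may be empty, let $\langle X\rangle$ be the belief function
$$\langle X\rangle(A)=\Pr[X\subseteq A\mid X\neq\varnothing],$$
which is defined when $\Pr[X\neq\varnothing]>0$. The two operations then become
$$\langle X\rangle_{\mathfrak P}=\langle X^{\mathfrak P}\rangle,\qquad \langle X_1\rangle\oplus\cdots\oplus\langle X_r\rangle=\langle X_1\cap\cdots\cap X_r\rangle \tag{1}$$
for independent $X_1,\ldots,X_r$. The first equation holds because $X$ and $X^{\mathfrak P}$ are empty together. The second holds because a nonempty intersection requires every $X_j$ to be nonempty, and conditioning each $X_j$ to be nonempty preserves their independence. For the same reasons, one side of either equation is defined exactly when the other is.

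## PROPAGATION IN TREES

We now prove the theorem and read off the message-passing scheme. We then set the proof beside its predecessors.

### Computation for a Single Partition

Suppose a belief function $\mathrm{Bel}_i$ is given at each node $i$. For a subtree $U$, write $\mathrm{Bel}^U=\oplus\{\mathrm{Bel}_i\mid i\in U\}$.

THEOREM (Shafer, Shenoy, and Mellouli [2]) *Suppose $T$ is a qualitative Markov tree of partitions $\mathfrak P_i$ of a finite frame, and each $\mathrm{Bel}_i$ is carried by $\mathfrak P_i$. Then for every node $n$,*
$$\mathrm{Bel}^T_{\mathfrak P_n}=\mathrm{Bel}_n\oplus\Big(\oplus\big\{(\mathrm{Bel}^{T_{k,n}}_{\mathfrak P_k})_{\mathfrak P_n}\mid k\in V_n\big\}\Big), \tag{2}$$
*where each side is defined if and only if the other is. The same is true with any subtree of $T$ in place of $T$.*

Proof Take independent random sets $S_i\in\mathfrak P_i^*$ for the $\mathrm{Bel}_i$. Let $S$ be the intersection of all of them, and let $C_k$ be the intersection of those in the branch $T_{k,n}$. Since the branches are disjoint and omit $n$, the sets $S_n$ and $C_k$, $k\in V_n$, are independent. So by (1), the two sides of (2) are $\langle S^{\mathfrak P_n}\rangle$ and $\langle R\rangle$, where
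$$R=S_n\cap\bigcap\big\{(C_k^{\mathfrak P_k})^{\mathfrak P_n}\mid k\in V_n\big\}.$$
We show that $S^{\mathfrak P_n}=R$ for every outcome.

Since $R$ is in $\mathfrak P_n^*$ and contains $S$, it contains $S^{\mathfrak P_n}$.

Conversely, let $P_n$ be a block of $\mathfrak P_n$ contained in $R$. For each $k\in V_n$, it meets $C_k^{\mathfrak P_k}$, so it meets the $\mathfrak P_k$-block of some point $z_k\in C_k$. At each node $i$ of $T_{k,n}$, choose the block $P_i\in\mathfrak P_i$ containing $z_k$. Blocks at adjacent nodes meet, because $P_n$ meets each $P_k$ and the blocks within $T_{k,n}$ share $z_k$. By the lemma, all the chosen blocks have a common point. This point is in $S$, because $P_i\subseteq S_i$ at every node. Hence $P_n$ meets $S$, and $P_n\subseteq S^{\mathfrak P_n}$.

We used the Markov property only through the lemma, so the argument applies equally to any subtree. ■

### Computation of All the Coarsenings

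Keep the hypotheses of the theorem, and suppose $\mathrm{Bel}^T$ exists. For neighbors $j$ and $i$, define the *message*
$$\mathrm{Bel}_{j\to i}=(\mathrm{Bel}^{T_{j,i}}_{\mathfrak P_j})_{\mathfrak P_i}.$$
The branches of the subtree $T_{j,i}$ at $j$ are the $T_{k,j}$ with $k\in V_j-\{i\}$. Applying the theorem to this subtree and to $T$, we obtain
$$\mathrm{Bel}_{j\to i}=\Big(\mathrm{Bel}_j\oplus\big(\oplus\{\mathrm{Bel}_{k\to j}\mid k\in V_j-\{i\}\}\big)\Big)_{\mathfrak P_i} \tag{3}$$
and
$$\mathrm{Bel}^T_{\mathfrak P_n}=\mathrm{Bel}_n\oplus\big(\oplus\{\mathrm{Bel}_{k\to n}\mid k\in V_n\}\big). \tag{4}$$
These are formulas (25) and (24) of [2]. Starting at the leaves, (3) produces every message, and (4) then produces every coarsening. Each orthogonal sum involves only belief functions carried by a single partition.

### Comparison with Earlier Proofs

The final step of the proof in [2] is brief, but it depends on four ingredients. The numbers below refer to that article.

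1. **A combination rule.** Coarsening distributes over $\oplus$ under conditional independence. This is Theorem 4, which is proved from Lemma 2 and must be extended from two factors to many.
2. **A projection rule.** Under conditional independence, a projection can be routed through an intermediate partition. This is Theorem 5, which is proved from Lemmas 2 and 3.
3. **A derived independence relation.** The partition $\mathfrak P_n$ is independent of the branch $T_{k,n}$ given $\mathfrak P_k$. This is not an instance of the definition, since $k$ belongs to the branch. It comes from the corollary to Lemma 4, or from Theorem 1.
4. **The Markov property for subtrees.** This is needed for the recursion (3). It is deduced from Theorem 1, whose proof uses Lemmas 4, 5, and 8.

Kohlas [5] organizes the subject differently. He imposes axioms on conditional independence and on its relation to combination and projection, and he proves from them the necessary facts about Markov trees, including the one about subtrees. His results cover many formalisms besides belief functions, and we claim no such generality. To obtain the present theorem from them, however, one must both develop the abstract theory and verify its axioms for partitions and belief functions.

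The proof given here has no step corresponding to the first three ingredients, and the fourth is unnecessary because the lemma already speaks of subtrees. The difference lies in what is proved about the tree. The earlier argument must justify each exchange of two operations by an independence relation. The lemma allows us to check a choice of blocks one edge at a time, and for the choice made in the proof each of these checks is immediate.

## References

1. Shafer, G., *A Mathematical Theory of Evidence*, Princeton University Press, Princeton, NJ, 1976.

2. Shafer, G., Shenoy, P. P., and Mellouli, K., Propagating belief functions in qualitative Markov trees, *Int. J. Approximate Reasoning* 1, 349–400, 1987.

3. Shenoy, P. P., and Shafer, G., An axiomatic framework for Bayesian and belief-function propagation, in *Proceedings of the 4th Workshop on Uncertainty in AI*, 1988; arXiv:1304.2374.

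4. Kohlas, J., and Monney, P.-A., *A Mathematical Theory of Hints*, Springer, Berlin, 1995.

5. Kohlas, J., Algebras of information: a new and extended axiomatic foundation, arXiv:1701.02658, 2017.

6. Kohlas, J., Probabilistic argumentation and information algebras of probability potentials on families of compatible frames, arXiv:1810.03423, 2018.

7. Fagin, R., Mendelzon, A. O., and Ullman, J. D., A simplified universal relation assumption and its properties, *ACM Trans. Database Syst.* 7, 343–360, 1982.

8. Beeri, C., Fagin, R., Maier, D., and Yannakakis, M., On the desirability of acyclic database schemes, *J. Assoc. Comput. Mach.* 30, 479–513, 1983.

9. Freuder, E. C., A sufficient condition for backtrack-free search, *J. Assoc. Comput. Mach.* 29, 24–32, 1982.

10. Dechter, R., Decomposing a relation into a tree of binary relations, *J. Comput. Syst. Sci.* 41, 2–24, 1990.
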